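\documentclass{article}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\td}{\operatorname{td}}

\newtheorem{defn}{Definition}[section]
\newtheorem{problem}[defn]{Problem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{rem}[defn]{Remark}

\title{How Many Input Features Replace the Architope Upgrade?\\ Lower Bounds and an Infinite Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

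\begin{abstract}
The architope upgrade of Kratsios and Zamanlooy gives a locally universal model class the strict and the global $L^p$ universal approximation properties. It does so by adjoining infinitely many fixed gates. We ask whether finitely many fixed input features can do the same work. The features may be arbitrary measurable functions, and the network that reads them may have any depth and width. We show that this is possible exactly when the zero sets of the networks violate the descending chain condition. It is impossible for $\tanh$, sigmoid, softplus, Swish and GELU, for a generic continuous activation, and almost surely for a small random perturbation of any locally Lipschitz activation. In these cases every feature map admits a smooth weight for which all integrable models vanish outside one fixed cube. We then show that the least number of features can be any element of $\{0,1,2,\dots,\infty\}$. Every positive value is attained by an analytic activation arbitrarily close to $\tanh$. Sine networks need exactly one feature, and exactly two if the features must be smooth. The lower bounds for generic activations and for the hierarchy count the transcendence degrees of the values computed inside a network.
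\end{abstract}

\noindent{\itshape Keywords:} Universal Approximation, Architopes, Feature Maps, Strict Topologies, Noetherianity.

\section{Introduction}\label{s_intro}
The classical universal approximation theorems are local. They control the error on a compact set \cite{Cybenko,LLPS}, or in the mean with respect to a finite measure \cite{Hornik}. On the whole of $\R^d$, ReLU networks are known to be dense in $L^p$ for the Lebesgue measure \cite{KidgerLyons,WangQu}, and sigmoidal networks uniformly approximate continuous functions that vanish at infinity \cite{vanNuland}.

Kratsios and Zamanlooy \cite{KZ} introduced two stronger universal approximation properties (UAPs). The \emph{global $L^p$-UAP} asks for density in $L^p_\mu$ however fast $\mu$ grows at infinity. The \emph{strict $L^p$-UAP} asks, in particular, that compactly supported targets be approximated by compactly supported models. They showed that classes of analytic functions lack the strict property. They also showed that a locally universal class $\F$ acquires both properties when it is enlarged to the class of \emph{architopes}
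\begin{equation}\label{eq_tope}
\sum_{i=1}^n \beta_i f_i\, I_{K_i}+\beta_0f_0\, I_{\R^d\setminus (K_1\cup\dots\cup K_n)},\qquad n\in\N_+,\quad f_i\in\F,\quad \beta_i\in\R,
\end{equation}
where $\{K_i\}$ is a fixed partition of $\R^d$ into bounded cells. In a sequel \cite{KZ2} they proved that piecewise linear networks with bilinear pooling are dense in the strict $L^1$ topology without any gates, and that analytic networks with pooling are not.

The upgrade \eqref{eq_tope} adjoins infinitely many fixed functions $I_{K_i}$. This looks wasteful, since all of them are determined by one number, the index of the cell containing $x$. One could hand that number to the network as an extra input. Fixed feature maps are a standard way of modifying an architecture, and their effect on local universality is studied in \cite{KB}. This suggests the following improvement of \cite{KZ}.

\begin{problem}[Finite UAP-Upgrading]\label{prob}
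Given an activation $\sigma$, is there a fixed map $g:\R^d\to\R^m$ such that the models $x\mapsto f(x,g(x))$, with $f$ a $\sigma$-network, have the strict and the global $L^p$-UAP? What is the least possible $m$?
\end{problem}

We denote this least number by $\kappa_d(\sigma)$. In this notation the negative results of \cite{KZ,KZ2} say that $\kappa_d(\sigma)\geq1$ for analytic $\sigma$, and we know of no earlier bound beyond this one. Their proofs use unique continuation, which is lost once a single non-analytic feature is allowed.

\subsection*{Notation}
We write $\N_+=\{1,2,\dots\}$, $\lambda$ for the Lebesgue measure, and $I_A$ for the indicator of $A$. Throughout, $1\le p<\infty$. The space $C(\R^n)$ carries the topology of uniform convergence on compact sets. For a field $\K$ and a family $X$ in an extension field, $\td_\K(X)$ is the transcendence degree of $\K(X)$ over $\K$.

\subsection*{Contributions}
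Theorem~\ref{thrm_dichotomy} answers the first question in Problem~\ref{prob}. The number $\kappa_d(\sigma)$ is finite exactly when some infinite system of network equations is not equivalent to a finite subsystem.

Theorem~\ref{thrm_infinite} shows that $\kappa_d(\sigma)=\infty$ for the usual analytic activations and for typical continuous ones. So the infinite family of gates in \eqref{eq_tope} cannot in general be replaced by any finite family of functions, even if these enter the model nonlinearly. The gap found in \cite{KZ} therefore survives arbitrary finite-dimensional preprocessing, affects the global UAP as well, and is not tied to analyticity.

Theorem~\ref{thrm_hierarchy} constructs, for every $m\in\N_+$, an activation for which $m$ features and two hidden layers suffice, while $m-1$ features fail at every depth and width.

Several ingredients come from elsewhere. The chain condition is known in algebra as equational Noetherianity \cite{BMR}, and testing it in an ultrapower is familiar from the theory of limit groups \cite{OH}. For tame analytic functions it goes back to Tougeron \cite{Tougeron} and van den Dries and Miller \cite{vdDM96}, and we only apply it. The transcendence inequality \eqref{eq_schanuel} is the one in Zilber's theory of a generic function \cite{Zilber}. Versions of it were proved for Liouville functions by Wilkie \cite{Wilkie} and for generic smooth functions by Le Gal \cite{LeGal}. The quantity $\delta$ in Appendix~\ref{ss_trans} is a predimension in the sense of Hrushovski \cite{Hrushovski}. Our contribution is to use it to derive the chain condition for networks and, after planting relations in the activation, to count features exactly.

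\subsection*{Organization of Paper}
Section~\ref{s_prelim} fixes the setting and gives one sufficient condition and one obstruction for the two UAPs. Section~\ref{s_main} states the main results and applies them to concrete models. Section~\ref{s_conc} concludes. Appendix~\ref{s_back} lists the results we quote, and Appendix~\ref{s_proofs} contains the proofs.

\section{Preliminaries}\label{s_prelim}
\subsection{Strict and Global $L^p$-Universality}
Let $Q_0=\emptyset$, $Q_n=[-n,n]^d$ and $K_n=Q_n\setminus Q_{n-1}$. This is the partition into cubic annuli used in \cite{KZ,KZ2}. We call a Borel measure $\mu$ on $\R^d$ \emph{admissible} if $\mu\ll\lambda$ and $0<\mu(K_n)<\infty$ for all $n$. These are the standing assumptions of \cite{KZ}.

Let $L^p_{\mu:n}$ be the Banach space of functions in $L^p_\mu$ that vanish $\mu$-a.e.\ outside $Q_n$. Give $L^p_{\mu:\infty}=\bigcup_nL^p_{\mu:n}$ the finest topology for which all the inclusions are continuous. The space $L^p_{\mu,\mathrm{strict}}$ of \cite{KZ} is the set $L^p_{\mu,\mathrm{loc}}$, with the topology generated by the open subsets of the three spaces $L^p_{\mu:\infty}$, $L^p_\mu$ and $L^p_{\mu,\mathrm{loc}}$.

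\begin{defn}[Strict and Global $L^p$-UAP \cite{KZ}]
A class $\G$ of measurable functions $\R^d\to\R$ has the \emph{strict $L^p$-UAP} if $\G\cap L^p_{\mu,\mathrm{loc}}$ is dense in $L^p_{\mu,\mathrm{strict}}$ for every admissible $\mu$. It has the \emph{global $L^p$-UAP} if $\G\cap L^p_\mu$ is dense in $L^p_\mu$ for every admissible $\mu$.
\end{defn}

We use scalar outputs. For vector outputs the proofs apply one coordinate at a time.

\begin{prop}[A Sufficient Condition]\label{prop_suff}
Suppose that for every admissible $\mu$ and every $n$ there is $n'\ge n$ such that $L^p_{\mu:n}$ lies in the norm closure of $\G\cap L^p_{\mu:n'}$. Then $\G$ has the strict and the global $L^p$-UAP.
\end{prop}

\subsection{Networks with Features}
Let $\sigma\in C(\R)$. For $J\ge1$, let $\NN^\sigma_J(\R^n)$ be the vector space of functions $W_J\circ\sigma\circ W_{J-1}\circ\dots\circ\sigma\circ W_0$ from $\R^n$ to $\R$. Here the $W_j$ are affine maps of arbitrary dimensions and $\sigma$ acts coordinatewise. Put $\NN^\sigma=\bigcup_J\NN^\sigma_J$.

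Our lower bounds hold for a larger class. Let $\A^\sigma(\R^n)$ be the smallest set of functions that contains the constants and the coordinates and is closed under sums, products and $f\mapsto\sigma\circ f$. We call its members \emph{$\sigma$-circuits}. They include networks with skip connections, multiplicative gates and bilinear pooling.

\begin{defn}[Feature Number]
A \emph{feature map} is any Borel map $g:\R^d\to\R^m$, with $m\geq0$. For $\F\subseteq C(\R^{d+m})$ put
\[
f^g(x)=f(x,g(x)),\qquad \F[g]=\{f^g:f\in\F\}.
\]
We say that $g$ \emph{upgrades} $\F$ if $\F[g]$ has the strict and the global $L^p$-UAP for every $p$. The \emph{feature number} $\kappa_d(\sigma)$ is the least $m$ for which some $g$ upgrades $\NN^\sigma(\R^{d+m})$, and is $\infty$ if there is no such $m$.
\end{defn}

\subsection{Confinement and Ladders}
\begin{defn}[Confinement]
A class $\G$ is \emph{confined to $Q_N$} if every member that vanishes $\lambda$-a.e.\ outside some bounded set vanishes $\lambda$-a.e.\ outside $Q_N$. It is \emph{confined} if this holds for some $N$.
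\end{defn}

\begin{prop}[Confinement Rules Out Both UAPs]\label{prop_conf}
Let $\F\subseteq C(\R^{d+m})$ and suppose that $\F[g]$ is confined to $Q_N$.
\begin{enumerate}[(i)]
\item For no $p$ is $\F[g]\cap L^p_{\lambda,\mathrm{loc}}$ dense in $L^p_{\lambda,\mathrm{strict}}$.
\item If $\F$ is a countable union of compact sets, then there is a smooth weight $w\geq1$ such that, for every $p$, every $h\in\F[g]$ with $\int|h|^pw\,d\lambda<\infty$ vanishes a.e.\ outside $Q_N$. In particular, $\F[g]$ does not have the global $L^p$-UAP.
\end{enumerate}
\end{prop}

Part (ii) applies to $\NN^\sigma$ and to $\A^\sigma$. Indeed, there are countably many architectures, and each depends continuously on finitely many real parameters.

\begin{defn}[Ladders]
A \emph{ladder} in $\F\subseteq C(\R^n)$ is a sequence of pairs $(f_k,z_k)\in\F\times\R^n$, $k\in\N_+$, such that
\[
f_k(z_k)\neq0\qquad\text{and}\qquad f_j(z_k)=0\quad\text{for all } j<k .
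\]
We call $\F$ \emph{Noetherian} if it has no ladder.
\end{defn}

Equivalently, $\F$ is Noetherian if every system of equations $f=0$ with $f\in\F$ has the same solutions as one of its finite subsystems.

\section{Main Results}\label{s_main}
\subsection{When Finitely Many Features Suffice}
\begin{thrm}[Dichotomy]\label{thrm_dichotomy}
Let $\sigma$ be continuous and not a polynomial, and let $d\in\N_+$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\kappa_d(\sigma)<\infty$.
\item For some feature map $g$ and some $p$, the class $\NN^\sigma[g]$ has the strict or the global $L^p$-UAP.
\item For some $n$, the class $\NN^\sigma(\R^n)$ has a ladder.
\end{enumerate}
In case (iii) we have $\kappa_d(\sigma)\le n$. If the ladder lies in $\NN_J^\sigma(\R^n)$, then $n$ features upgrade $\NN^\sigma_{J+1}$.
\end{thrm}

\subsection{Most Activations Need Infinitely Many Features}
Call a function $\R^n\to\R$ \emph{tame analytic} if it is real analytic and definable in the Pfaffian closure of $\R_{\mathrm{an}}$ (see Appendix~\ref{s_back}). Examples are $\tanh$, the logistic sigmoid, $\arctan$, softplus, Swish, Mish and GELU. Say that $\sigma$ has the \emph{Schanuel property} if
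\begin{equation}\label{eq_schanuel}
\td_\Q\big(Y,\sigma(Y)\big)\geq |Y|\qquad\text{for every finite } Y\subset\R .
\end{equation}
Finally, let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$, and put
\[
G_\xi(t)=e^{-t^2}\sum_{j\geq0}\xi_j\frac{t^j}{j!}.
\]
This function is entire, and $|G_\xi|\le e^{1/4}<2$ on $\R$.

\begin{thrm}[No Finite Upgrade]\label{thrm_infinite}
Let $\sigma\in C(\R)$ be tame analytic, or let it have the Schanuel property. Then $\A^\sigma(\R^n)$ is Noetherian for every $n$, and $\A^\sigma[g]$ is confined for all $d,m$ and every feature map $g:\R^d\to\R^m$. In particular $\kappa_d(\sigma)=\infty$.

The Schanuel property holds on a dense $G_\delta$ subset of $C(\R)$. For every locally Lipschitz $\rho$ and every $\varepsilon>0$, it holds almost surely for $\sigma=\rho+\varepsilon G_\xi$.
\end{thrm}

\begin{rem}[The Weight Must Depend on the Features]
Fix one admissible $\mu$ and one $p$, and choose $\gamma>0$ such that $\nu=\gamma^p\mu$ is finite. Multiplication by $\gamma$ is an isometry from $L^p_\nu$ onto $L^p_\mu$. So if $\F$ is dense in $L^p_\nu$, then the single gate $\gamma$ makes it dense in $L^p_\mu$. Theorem~\ref{thrm_infinite} says that no finite choice serves all measures at once, as the gates in \eqref{eq_tope} do.
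\end{rem}

\subsection{Every Feature Number Occurs}
\begin{thrm}[Hierarchy]\label{thrm_hierarchy}
Let $\rho:\R\to\R$ be locally Lipschitz with a finite limit at $-\infty$. Let $m\in\N_+$ and $\varepsilon>0$. There is an activation $\sigma$, with $\sigma-\rho$ entire and $\sup_\R|\sigma-\rho|\le\varepsilon$, such that for every $d\in\N_+$:
\begin{enumerate}[(i)]
\item some $g:\R^d\to\R^m$ that is constant on each $K_k$ upgrades $\NN_2^\sigma$;
\item $\A^\sigma[g]$ is confined for every feature map $g:\R^d\to\R^n$ with $n<m$.
\end{enumerate}
In particular $\kappa_d(\sigma)=m$.
\end{thrm}

The construction makes the shallow networks $\sum_{i=1}^m\sigma(t_i-j)-c$, $j\in\N_+$, form a ladder at algebraically independent points of $\R^m$, and chooses $\sigma$ at random elsewhere. A circuit can exploit the planted relations only by computing all $m$ arguments of such a relation exactly. The proof shows that doing so infinitely often costs $m$ degrees of transcendence. Each feature supplies at most one, and neither the input $x$ nor additional neurons can make up the difference.

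\subsection{Applications}
\subsubsection{Feedforward Networks}
\begin{cor}\label{cor_ff}
Let $d\in\N_+$ and $\varepsilon>0$. On continuous activations within uniform distance $\varepsilon$ of ReLU, $\kappa_d$ takes every value in $\{0,1,2,\dots,\infty\}$. On analytic activations within uniform distance $\varepsilon$ of $\tanh$, its set of values is exactly $\{1,2,\dots,\infty\}$.
\end{cor}

\subsubsection{Sine Networks}
\begin{cor}\label{cor_sine}
We have $\kappa_d(\sin)=1$. Two $C^\infty$ features upgrade the shallow class $\NN_1^{\sin}$. One $C^\infty$ feature upgrades no class of analytic functions.
\end{cor}

Thus for sine networks the discontinuous architopes can be replaced by smooth models with two extra inputs.

\subsubsection{Polynomial Bases and Other Analytic Models}
\begin{cor}\label{cor_tame}
If $\F\subseteq C(\R^{d+m})$ consists of tame analytic functions, then $\F[g]$ is confined for every feature map $g$. This covers polynomials, finite Gaussian kernel expansions, and fixed-length softmax attention networks with GELU activations.
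\end{cor}

When the fixed functions enter only as multiplicative gates, as in \eqref{eq_tope}, tameness is not needed and the count is exact.

\begin{prop}[Architopes Use the Fewest Gates]\label{prop_gates}
Let $\gamma_1,\dots,\gamma_m:\R^d\to\R$ be Borel, and let $\G=\{\sum_i\gamma_if_i: f_i \text{ analytic on }\R^d\}$. Then $\G$ is confined. Suppose that each of the sets $K_1,\dots,K_n,\R^d\setminus Q_n$ carries a member of $\G$ that vanishes a.e.\ off it and is not a.e.\ zero. Then $m\geq n+1$, which is the number of gates in \eqref{eq_tope}.
\end{prop}

\section{Conclusion}\label{s_conc}
The architope upgrade uses countably many fixed functions. For the usual analytic activations, and for typical continuous ones, this cannot be improved to any finite number. The exceptions are exactly the activations whose networks are not Noetherian, and there is no bound on the number of features that these need. Our general upper bounds use piecewise constant features. We have determined the additional cost of smooth features only for the sine activation.

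\appendix
\section{Background}\label{s_back}
Besides Hilbert's basis theorem and elementary dimension theory of algebraic sets, we use the following results.
\begin{enumerate}
\item[(B1)] If $\sigma$ is continuous and not a polynomial, then $\NN_1^\sigma(\R^n)$ is dense in $C(\R^n)$ \cite{LLPS}. Composing with shallow approximations of the identity gives the same for every $\NN_J^\sigma(\R^n)$.
\item[(B2)] Every continuous piecewise affine function with finitely many pieces is a ReLU network \cite{ABMM}.
\item[(B3)] Let $\R_{\mathrm{an}}$ be the real field with restricted analytic functions. Its Pfaffian closure is o-minimal, and defines $\exp$ and the antiderivatives of its continuous definable functions of one variable \cite{Speissegger}. Each of its definable sets is a finite union of definable connected analytic submanifolds \cite{LS}. As in every o-minimal field, definable functions are closed under sums, products and composition, and a definable subset with empty interior in such a submanifold has smaller dimension.
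\item[(B4)] If a germ of a real analytic set of dimension $k$ contains the germ of a $k$-dimensional $C^\infty$ submanifold, then this submanifold germ is analytic \cite[Ch.~VI, Prop.~3.11]{Malgrange}.
\end{enumerate}

We also fix a non-principal ultrafilter $\U$ on $\N_+$. A statement holds for \emph{most} $k$ if it holds on a set in $\U$. The ultrapower $\R^*$ is the field of real sequences modulo equality for most $k$. It contains $\R$ as the constant sequences, and any function $\sigma:\R\to\R$ acts on it termwise. We call the elements of $\R^*\setminus\R$ \emph{nonconstant}. If $u$ is nonconstant and $X\subset\R$ is finite, then $u(k)\notin X$ for most $k$.

\section{Proofs}\label{s_proofs}
\subsection{Proofs for Section~\ref{s_prelim}}
\begin{proof}[Proof of Proposition~\ref{prop_suff}]
The global property follows because $L^p_{\mu:\infty}$ is dense in $L^p_\mu$.

For the strict property, let $O\neq\emptyset$ be a finite intersection of generating open sets. If one of these sets is an open subset of $L^p_{\mu:\infty}$, then $O\subseteq L^p_{\mu:\infty}$. Otherwise take $f\in O$. The truncations $fI_{Q_n}$ converge to $f$ in $L^p_{\mu,\mathrm{loc}}$, and in norm if $f\in L^p_\mu$, so they eventually lie in $O$. In either case $O$ meets some $L^p_{\mu:n}$. The inclusions of $L^p_{\mu:n'}$ into the three spaces are continuous, so $O\cap L^p_{\mu:n'}$ is norm open in $L^p_{\mu:n'}$. By hypothesis it meets $\G$.
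\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_conf}]
(i) The set $\{h\in L^p_{\lambda:\infty}:\|h-I_{K_{N+1}}\|_p<1\}$ is non-empty and open in $L^p_{\lambda,\mathrm{strict}}$. It misses $\F[g]$, because members of $\F[g]\cap L^p_{\lambda:\infty}$ vanish a.e.\ on $K_{N+1}$ and $\lambda(K_{N+1})\geq1$.

(ii) Write $\F=\bigcup_jC_j$ with $C_j$ compact and increasing, and put $[f]=\min(1,|f^g|)$. For a bounded Borel set $A$ and $j\in\N_+$, the map $f\mapsto\int_A[f]^j\,d\lambda$ is continuous by dominated convergence. Hence the sets
\[
D_j=\Big\{f\in C_j:\int_{Q_j\setminus Q_N}[f]\,d\lambda\geq 1/j\Big\}
\]
are compact. They increase with $j$, and their union consists of those $f\in\F$ for which $f^g$ does not vanish a.e.\ outside $Q_N$.

If $f\in D_j$, then by confinement $f^g$ does not vanish a.e.\ outside $Q_j$. So the open sets $\{f:\int_{Q_R\setminus Q_j}[f]^j\,d\lambda>1/R\}$, which increase with $R\in\N_+$, cover $D_j$. One of them, with $R=R_j$, contains $D_j$. The bounded sets $Q_{R_j}\setminus Q_j$ form a locally finite family, so there is a smooth $w\geq1$ with $w\geq jR_j$ on $Q_{R_j}\setminus Q_j$ for every $j$. For $f\in D_j$ and $j\geq p$ we have $|f^g|^p\geq[f]^j$, and therefore $\int|f^g|^pw\,d\lambda\geq j$. Letting $j\to\infty$ shows that this integral is infinite for every $f\in\bigcup_jD_j$.
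\end{proof}

\subsection{Proof of the Dichotomy}
\begin{lem}\label{lem_ladder}
If $\F[g]$ is not confined, then there are $f_k\in\F$ and bounded Borel sets $E_k\subset\R^d$ of positive measure such that the pairs $\big(f_k,(x_k,g(x_k))\big)$ form a ladder for every choice of points $x_k\in E_k$.
\end{lem}
\begin{proof}
Choose recursively $f_k\in\F$ and $0=N_0<N_1<\cdots$ so that $f_k^g$ vanishes a.e.\ outside $Q_{N_k}$ but not a.e.\ outside $Q_{N_{k-1}}$. Let $E_k$ be the set of $x\in Q_{N_k}\setminus Q_{N_{k-1}}$ with $f_k^g(x)\neq0$ and $f_j^g(x)=0$ for all $j<k$. The last condition removes only a null set, so $\lambda(E_k)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm_dichotomy}]
Clearly (i) implies (ii). Proposition~\ref{prop_conf} and Lemma~\ref{lem_ladder} show that (ii) implies (iii).

Let $(f_k,z_k)$ be a ladder in $\NN^\sigma(\R^n)$, and set $g=z_k$ on $K_k$. Fix $N\in\N_+$. If $f\in\NN_J^\sigma$ and $f(z)\neq0$, we can choose $a,b$ so that $\sigma(af+b)-\sigma(b)\in\NN^\sigma_{J+1}$ is nonzero at $z$. This function vanishes wherever $f$ does. We may therefore assume that $f_1,\dots,f_N$ lie in one space $\NN_J^\sigma$.

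These functions vanish at $z_k$ for $k>N$, and the matrix $(f_j(z_k))_{j,k\le N}$ is triangular and invertible. So their span contains functions $h_1,\dots,h_N$ with $h_j\circ g=I_{K_j}$ on all of $\R^d$.

Since $\sigma$ is continuous and not affine, there is $s$ for which $\Delta(t)=\sigma(t+s)-\sigma(t)$ is not constant. Choose $\alpha,\beta$ with $\Delta(\alpha)\ne\Delta(\beta)$. For every $u\in\NN_J^\sigma(\R^d)$, the vector space $\NN_{J+1}^\sigma[g]$ contains
\[
\sigma(u+s\,h_j\circ g)-\sigma(u)-\sigma(\alpha+s\,h_j\circ g)+\sigma(\alpha)=I_{K_j}\cdot\big(\Delta(u)-\Delta(\alpha)\big).
\]
Let $A\subseteq K_j$ be Borel. By (B1), some sequence of such $u$ is uniformly bounded on $K_j$ and converges a.e.\ there to $\alpha+(\beta-\alpha)I_A$. The displayed functions then converge to $(\Delta(\beta)-\Delta(\alpha))I_A$ in $L^p_\mu$, for every $p$ and every admissible $\mu$. Thus $\NN^\sigma_{J+1}[g]\cap L^p_{\mu:N}$ is dense in $L^p_{\mu:N}$. Proposition~\ref{prop_suff} gives (i) and the two final assertions.
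\end{proof}

\subsection{Technical Lemmas on Transcendence}\label{ss_trans}
\subsubsection{A Criterion for the Absence of Ladders}
Fix $\sigma$ and a sequence $(z_k)$ in a Euclidean space. Let $z^*$ be the tuple of classes in $\R^*$ of its coordinate sequences. A \emph{computation} is a finite, possibly empty, list $U=(u_1,\dots,u_N)$ of distinct nonconstant elements of $\R^*$ such that
\[
u_i\in\R[z^*,\sigma(u_1),\dots,\sigma(u_{i-1})]\qquad(1\le i\le N).
\]
One may think of the $u_i$ as the pre-activations of a circuit evaluated along $(z_k)$. Put
\[
B_U=\R[z^*,\sigma(u_1),\dots,\sigma(u_N)],\qquad \delta(U)=\td_\R(B_U)-N .
\]
Appending an entry $u$ to $U$ leaves $\delta$ unchanged if $\sigma(u)$ is transcendental over $B_U$. Otherwise it lowers $\delta$ by one.

\begin{lem}\label{lem_delta}
If $\delta$ is bounded below, then there are no circuits $f_k\in\A^\sigma$ for which $(f_k,z_k)$ is a ladder.
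\end{lem}
\begin{proof}
Let $U=(u_1,\dots,u_N)$ minimize $\delta$, and let $z$ be the tuple of coordinate sequences. Recursively choose real sequences $c_i\in\R[z,\sigma\circ c_1,\dots,\sigma\circ c_{i-1}]$ representing $u_i$. The algebra of sequences $C=\R[z,\sigma\circ c_1,\dots,\sigma\circ c_N]$ maps onto $B_U$. By Hilbert's basis theorem the kernel is a finitely generated ideal. Each generator vanishes for most $k$, so there is one set $T\in\U$ on which the whole kernel vanishes.

Let $\pi:\R^T\to\R^*$ be the quotient map. Consider pairs $(A,V)$, where $A\subseteq\R^T$ is a unital subalgebra containing the entries of $z|_T$ and $V$ is a computation extending $U$. Call such a pair \emph{good} if
\begin{enumerate}[(a)]
\item $\pi$ maps $A$ isomorphically onto $B_V$, and
\item $\sigma\circ a\in A$ whenever $a\in A$ and $\pi(a)$ is an entry of $V$.
\end{enumerate}
The pair $(C|_T,U)$ is good. Indeed, (a) holds by the choice of $T$, and then $c_i|_T$ is the only element of $C|_T$ above $u_i$, which gives (b).

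We claim that if $(A,V)$ is good and $a\in A$, then $A[\sigma\circ a]$ belongs to a good pair. If $\pi(a)\in\R$, then $a$ is constant by (a), so $\sigma\circ a\in A$. If $\pi(a)$ is an entry of $V$, then $\sigma\circ a\in A$ by (b). Otherwise $V'=(V,\pi(a))$ is a computation. Minimality gives $\delta(V')=\delta(V)=\delta(U)$, so $\sigma(\pi(a))$ is transcendental over $B_V$. Hence $\pi\big(\sum_ja_j(\sigma\circ a)^j\big)=0$ with $a_j\in A$ forces $\pi(a_j)=0$, and so $a_j=0$, for all $j$. Thus $(A[\sigma\circ a],V')$ satisfies (a), and (b) follows from injectivity. This proves the claim.

A circuit $f$ involves finitely many applications of $\sigma$. By the claim, $(f(z_k))_{k\in T}$ lies in an algebra on which $\pi$ is injective. Therefore, if $f(z_k)=0$ for most $k$, then $f(z_k)=0$ for \emph{all} $k\in T$. In a ladder each $f_j$ vanishes at $z_k$ for all $k>j$. Taking $j\in T$ would give $f_j(z_j)=0$, a contradiction.
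\end{proof}

\subsubsection{Random Activations}
\begin{lem}\label{lem_random}
Let $r,b:\R\to\R$ be locally Lipschitz, let $S=b^{-1}(0)$, and let $\K\subset\R$ be a countable field. Put $\sigma_\xi=r+bG_\xi$. Almost every $\xi$ has the following property. For every $q\geq0$ and almost every $x\in\R^q$,
\begin{equation}\label{eq_relative}
\td_\K\big(x,Y,\sigma_\xi(Y)\big)\geq q+|Y|\qquad\text{for all finite }Y\subset\R\setminus S .
\end{equation}
For $q=0$ this means that \eqref{eq_relative} holds with $x$ omitted.
\end{lem}
\begin{proof}
Fix $q$, and let $\Omega_N$ be the open set of $N$-tuples of distinct points of $\R\setminus S$. Inequality \eqref{eq_relative} fails exactly when, for some $N$ and some $u\in\Omega_N$, the point $(x,u,\sigma_\xi(u))$ is a zero of a prime ideal of $\K[X_1,\dots,X_{q+2N}]$ of dimension less than $q+N$. There are countably many such ideals, and $(\xi,u)\mapsto\sigma_\xi(u)$ is continuous. So the set of bad pairs $(\xi,x)$ is a countable union of projections of compact sets, and is Borel.

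The coordinates of almost every $x$ are algebraically independent over $\K$. By Fubini's theorem it suffices to fix such an $x$ and show that the bad $\xi$ form a null set. If $\xi$ is bad, then $\td_{\K(x)}(u,\sigma_\xi(u))<N$ for some $N\geq1$ and some $u\in\Omega_N$. Hence $(u,\sigma_\xi(u))$ lies in one of countably many real algebraic sets $Z\subset\R^{2N}$ of dimension less than $N$.

Fix $N$, $Z$ and the values $\xi_j$ for $j\geq N$. The equations $v_i=\sigma_\xi(u_i)$ read
\[
\sum_{j<N}\xi_j\frac{u_i^j}{j!}=e^{u_i^2}\,\frac{v_i-r(u_i)}{b(u_i)}-\sum_{j\geq N}\xi_j\frac{u_i^j}{j!}\qquad(1\le i\le N).
\]
The Vandermonde matrix is invertible, so these equations express $(\xi_0,\dots,\xi_{N-1})$ as a locally Lipschitz function of $(u,v)\in\Omega_N\times\R^N$. The set $Z$ is a finite union of manifolds of dimension less than $N$, so its image under this function is null in $\R^N$. A second application of Fubini's theorem finishes the proof.
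\end{proof}

\subsubsection{Planting a Ladder}\label{sss_plant}
Let $\rho$, $m$, $\varepsilon$ be as in Theorem~\ref{thrm_hierarchy}. Put $\ell=\lim_{t\to-\infty}\rho(t)$ and $\eta=\varepsilon/12$. Choose algebraically independent reals $\tau_{k,i}$ so that the points
\[
s_{k,j,i}=\tau_{k,i}-j\qquad(k\in\N_+,\quad 1\le j\le k,\quad 1\le i\le m)
\]
are at mutual distance at least $1$ and satisfy $|\rho(s_{k,j,i})-\ell|\le\eta/2$. This is done by placing the $\tau_{k,i}$ successively far to the left. Let $S$ be the set of these points. The $km$ points with a given $k$ form a \emph{block}, and the $m$ points with given $k$ and $j$ form a \emph{row}.

Choose distinct rationals $c,c'$ within $\eta/(2m)$ of $m\ell$. For $i<m$, choose $v_{k,j,i}$ within $\eta/(2m)$ of $\ell$, so that these numbers together with all the $\tau_{k,i}$ are algebraically independent over $\Q$. Define $v_{k,j,m}$ by
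\begin{equation}\label{eq_rows}
\sum_{i=1}^m v_{k,j,i}=\begin{cases}c,&j<k,\\ c',&j=k.\end{cases}
\end{equation}
Then $|v_{k,j,i}-\ell|\le\eta/2$ for all $i\le m$. Regarding $v$ as a function on $S$, we get $|v-\rho|\le\eta$ on $S$.

Next we interpolate these values. Since $2\sum_{j\geq1}e^{-4j^2}<1/2$, the matrix $(e^{-4(s-s')^2})_{s,s'\in S}$ is invertible on $\ell^\infty(S)$, with inverse of norm at most $2$. So there are coefficients $|a_s|\le2\eta$ for which the entire function $\psi(t)=\sum_{s\in S}a_se^{-4(t-s)^2}$ equals $v-\rho$ on $S$. On $\R$ we have $|\psi|\le6\eta=\varepsilon/2$. The entire function
\[
b(t)=\frac\varepsilon4\prod_{s\in S}\big(1-e^{-(t-s)^2}\big)
\]
satisfies $0\le b\le\varepsilon/4$ on $\R$, and its set of real zeros is $S$. Apply Lemma~\ref{lem_random} with $r=\rho+\psi$ and $\K=\Q(S,v(S))$, fix a $\xi$ with the stated property, and put
\begin{equation}\label{eq_sigma}
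\sigma=\rho+\psi+bG_\xi .
\end{equation}
Then $\sigma-\rho$ is entire, $|\sigma-\rho|\le\varepsilon$ on $\R$, and $\sigma=v$ on $S$. Moreover:
\begin{enumerate}
\item[(H1)] If $Y_0\subset S$ contains no row, then the family consisting of the values $\sigma(s)$, $s\in Y_0$, and all the $\tau_{k,i}$ is algebraically independent over $\Q$.
\end{enumerate}
Indeed, by \eqref{eq_rows}, any $m-1$ of the values in a row arise from the first $m-1$ by an invertible affine substitution over $\Q$.

\subsubsection{Counting Degrees of Transcendence}
The next lemma serves both lower bounds. In the \emph{planted case}, $\sigma$, $S$ and $\K$ are as in Section~\ref{sss_plant}. In the \emph{free case}, $\sigma$ is arbitrary, $S=\emptyset$, $\K=\Q$, and there are no rows. A \emph{limit row} is a set of $m$ nonconstant elements $r_1,\dots,r_m\in\R^*$ such that $\{r_1(k),\dots,r_m(k)\}$ is a row for most $k$.

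\begin{lem}\label{lem_count}
In either case, let $z_k=(x_k,t_k)\in\R^d\times\R^n$, where $d,n\geq0$. Assume:
\begin{enumerate}
\item[\textup{(H2)}] $\td_\K\big(x_{k_1},\dots,x_{k_L},Y,\sigma(Y)\big)\geq Ld+|Y|$ for all $k_1<\dots<k_L$ and all finite $Y\subset\R\setminus S$.
\end{enumerate}
Let $U=(u_1,\dots,u_N)$ be a computation whose entries include no limit row. Then $\delta(U)\geq d$. If $B_U$ contains a limit row, then $\delta(U)\geq d+m$.
\end{lem}
\begin{proof}
If $B_U$ contains a limit row, let $r$ be such a row and put $\theta=m$. Otherwise let $r$ be empty and put $\theta=0$. The row $r$ may share entries with $U$. Fix representing sequences, and consider the tuples
\[
\omega(k)=\big(x_k,\ u_1(k),\dots,u_N(k),\ \sigma(u_1(k)),\dots,\sigma(u_N(k)),\ r(k)\big).
\]
Their class $\omega^*$ has all its entries in $B_U$. It suffices to prove that $e=\td_\R(\omega^*)$ is at least $d+N+\theta$.

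\emph{Step 1: an upper bound for one index.} Choose a transcendence basis among the entries of $\omega^*$. Each other entry satisfies a polynomial equation whose coefficients are real polynomials in the basis and whose leading coefficient is nonzero. Let $F\subset\R$ be the field generated by the finitely many real numbers that occur in these equations, and put $P=\td_\Q(F)<\infty$. For most $k$ the same equations hold for $\omega(k)$, with nonzero leading coefficients. Hence $\td_F(\omega(k))\le e$ for most $k$.

\emph{Step 2: many separated indices.} For most $k$ the numbers $u_1(k),\dots,u_N(k)$ are distinct. For most $k$ they also include no row, since $U$ has only finitely many subsets and none is a limit row. Let $X(k)$ be the set consisting of these numbers and the entries of $r(k)$. All the $u_i$ and $r_i$ are nonconstant, so $X(k)$ avoids any given finite set for most $k$. Blocks are finite. Given $L$, we can therefore choose recursively $k_1<\dots<k_L$ with all the properties above, such that the sets $X(k_l)$ are pairwise disjoint and no block meets two of them. By Step 1,
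\begin{equation}\label{eq_upper}
\td_\Q\big(\omega(k_1),\dots,\omega(k_L)\big)\le P+Le .
\end{equation}

\emph{Step 3: a lower bound.} Split the $LN$ distinct numbers $u_i(k_l)$ into $Y_0\subset S$ and $Y_1\subset\R\setminus S$. A row lies in one block, so a row inside $Y_0$ would come from a single index $k_l$, which we have excluded. When $\theta=m$, the rows $r(k_l)$ lie in $L$ different blocks, and their entries are integer translates of $Lm$ different numbers $\tau_{k,i}$. So (H1) gives
\[
\td_\Q\big(\sigma(Y_0),r(k_1),\dots,r(k_L)\big)=|Y_0|+L\theta .
\]
In the free case both sides are zero. All these numbers lie in $\K$, and by (H2)
\[
\td_\K\big(x_{k_1},\dots,x_{k_L},Y_1,\sigma(Y_1)\big)\geq Ld+|Y_1| .
\]
Transcendence degree is additive in towers, and it does not decrease when the base field shrinks. Hence the left side of \eqref{eq_upper} is at least $L(d+N+\theta)$. Dividing by $L$ and letting $L\to\infty$ gives $e\geq d+N+\theta$.
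\end{proof}

\subsection{Proofs of the Lower Bounds and the Hierarchy}
\begin{proof}[Proof of Theorem~\ref{thrm_infinite}]
By Lemma~\ref{lem_ladder} and Proposition~\ref{prop_conf}, the first paragraph of the theorem follows once $\A^\sigma(\R^n)$ is shown to be Noetherian.

If $\sigma$ is tame analytic, then so is every circuit. We recall why the class of all tame analytic functions on $\R^n$ has no ladder (cf.\ \cite{Tougeron,vdDM96}). Given a ladder, take a definable set $X$ of least dimension that contains $z_k$ for infinitely many $k$. By (B3) we may assume that $X$ is a connected analytic submanifold. Choose $k$ with $z_k\in X$. Then $f_k|_X$ is analytic and not identically zero, so $X\cap f_k^{-1}(0)$ has smaller dimension. This set contains every $z_j\in X$ with $j>k$, a contradiction.

If $\sigma$ has the Schanuel property, then (H2) holds in the free case with $d=0$, for every sequence $(z_k)$ in $\R^n$. Lemma~\ref{lem_count} gives $\delta\geq0$, and Lemma~\ref{lem_delta} excludes ladders.

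The statement about $\rho+\varepsilon G_\xi$ is Lemma~\ref{lem_random} with $r=\rho$, $b=\varepsilon$, $\K=\Q$ and $q=0$. In particular, the functions with the Schanuel property are dense in $C(\R)$. Let $Z\subset\R^{2N}$ be the zero set of a prime ideal over $\Q$ of dimension less than $N$, and let $C$ be a compact set of $N$-tuples with distinct entries. The set $\{\sigma:(u,\sigma(u))\notin Z\text{ for all }u\in C\}$ is open in $C(\R)$. The functions satisfying \eqref{eq_schanuel} form the intersection of countably many such sets, which is a $G_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm_hierarchy}]
Let $\sigma$ be given by \eqref{eq_sigma}. It is bounded near $-\infty$, and it is not constant because $c\neq c'$. So it is not a polynomial.

(i) Put $f_j(t)=\sum_{i=1}^m\sigma(t_i-j)-c$ and $\tau_k=(\tau_{k,1},\dots,\tau_{k,m})$. By \eqref{eq_rows}, $f_j(\tau_k)=0$ for $j<k$, and $f_k(\tau_k)=c'-c\neq0$. This is a ladder in $\NN_1^\sigma(\R^m)$. By Theorem~\ref{thrm_dichotomy} and its proof, the map equal to $\tau_k$ on $K_k$ upgrades $\NN_2^\sigma$.

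(ii) Let $g:\R^d\to\R^n$ with $n<m$, and suppose that $\A^\sigma[g]$ is not confined. Take $f_k$ and $E_k$ from Lemma~\ref{lem_ladder}. Draw points $x_k\in E_k$ independently and uniformly. Each of the countably many tuples $(x_{k_1},\dots,x_{k_L})$ has a density on $\R^{Ld}$, so almost surely all of them satisfy \eqref{eq_relative}. Fix such a choice and put $z_k=(x_k,g(x_k))$. Then (H2) holds and $(f_k,z_k)$ is a ladder.

Every computation $U$ satisfies $\delta(U)\le d+n$, because $B_U$ is generated by $d+n+N$ elements. Suppose that the entries of some computation include a limit row. Take a shortest such computation, and let $U$ be obtained by deleting its last entry. The entries of $U$ include no limit row. But $B_U$ contains all the entries of $U$ and the deleted entry, so it contains a limit row. Lemma~\ref{lem_count} gives $\delta(U)\geq d+m>d+n$, which is impossible.

So no computation includes a limit row, and Lemma~\ref{lem_count} gives $\delta\geq d$ for all computations. By Lemma~\ref{lem_delta}, $(f_k,z_k)$ is not a ladder. This contradiction proves (ii). Together with (i) and Proposition~\ref{prop_conf}, it gives $\kappa_d(\sigma)=m$.
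\end{proof}

\subsection{Proofs of the Applications}
\begin{proof}[Proof of Corollary~\ref{cor_ff}]
By (B2) and Proposition~\ref{prop_suff}, $\kappa_d(\mathrm{ReLU})=0$. Analytic activations have $\kappa_d\geq1$ by unique continuation, as in \cite{KZ}. The other values come from Theorems~\ref{thrm_infinite} and~\ref{thrm_hierarchy}, with $\rho=\mathrm{ReLU}$ or $\rho=\tanh$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_sine}]
The functions $f_j(t)=\sin(2^{-j-1}\pi t)$ and the points $z_k=2^k$ form a ladder on $\R$. So $\kappa_d(\sin)\le1$, and equality holds by analyticity.

For the second claim, choose a smooth function $a$ that equals $2$ on $(-\infty,1]$ and, for each $k\in\N_+$, equals $2^k$ on $[2k-2,2k-1]$ and increases strictly on $[2k-1,2k]$. With $|x|$ the Euclidean norm, put
\[
g(x)=\big(a(|x|),\,a(|x|-1)\big),\qquad \gamma_n=(f_n\circ g_1)(f_n\circ g_2).
\]
The map $g$ is smooth, since it is constant near $0$. If $|x|<2n$, then both coordinates of $g(x)$ lie in $[2,2^{n+1})$, so $\gamma_n(x)>0$. If $|x|\geq2n$, then one of them equals $2^k$ with $k>n$, so $\gamma_n(x)=0$.

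The class $\NN_1^{\sin}$ is an algebra, so $\NN_1^{\sin}[g]$ contains $\gamma_nu$ for every $u\in\NN_1^{\sin}(\R^d)$. Let $\varphi$ be continuous with compact support in $\{|x|<2n\}$. Approximating $\varphi/\gamma_n$ by $u$ on the closed ball shows that $\varphi$ is a uniform limit of functions $\gamma_nu$, all supported in that ball. Such $\varphi$ are dense in $L^p_\mu$ of the ball, so Proposition~\ref{prop_suff} applies.

For the third claim, let $\F$ consist of analytic functions on $\R^{d+1}$ and let $g\in C^\infty(\R^d)$. We show that $\F[g]$ is confined. We may assume that $f^g$ vanishes outside some $Q_N$ for some nonzero $f\in\F$, since otherwise there is nothing to prove. The graph of $g$ over $\R^d\setminus Q_N$ is then a smooth $d$-manifold inside the analytic set $f^{-1}(0)$, which has dimension at most $d$. By (B4) and the analytic inverse function theorem, $g$ is analytic on $\R^d\setminus Q_N$. Hence so is every member of $\F[g]$. Every component of $\R^d\setminus Q_N$ is unbounded, so $\F[g]$ is confined to $Q_N$.
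\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_tame}]
The proof of Theorem~\ref{thrm_infinite} shows that $\F$ has no ladder. Apply Lemma~\ref{lem_ladder}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_gates}]
Suppose that $h_1,\dots,h_{m+1}\in\G$, and that there are sets $E_k$ of positive measure such that, a.e.\ on $E_k$, we have $h_k\neq0$ and $h_j=0$ for $j<k$. The analytic functions on $\R^d$ form an integral domain, over which any $m+1$ vectors of length $m$ are linearly dependent. Applying this to the coefficient vectors of the $h_j$ gives $\sum_ja_jh_j=0$, with the $a_j$ analytic and not all zero. Let $k$ be the largest index with $a_k\not\equiv0$. Then $a_kh_k=0$ a.e.\ on $E_k$, so $a_k$ vanishes on a set of positive measure. This is impossible.

The bound $m\geq n+1$ follows at once. Confinement follows from Lemma~\ref{lem_ladder}, applied to $g=(\gamma_1,\dots,\gamma_m)$ and the class of functions $(x,t)\mapsto\sum_it_if_i(x)$.
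\end{proof}

\end{document}
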